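\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\W}{\mathcal W}
\newcommand{\M}{\mathcal M}
\newcommand{\F}{\mathcal F}
\newcommand{\LL}{\mathcal L}
\newcommand{\OO}{\mathcal O}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\bt}{\mathbf t}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spr}{spr}

\begin{document}

\begin{center}
{\LARGE\bf Instability of Isospectral Switched Systems:\\[1mm] the Nonplanar Case}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{.8cm}
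\begin{quotation}
\noindent{\bf Abstract.}
Consider the switched system $\dot x=u(t)Ax+(1-u(t))Bx$, where $A,B$ are real $n\times n$ matrices and $u(.)$ takes values in $\{0,1\}$. For $n=2$, the conditions of Boscain and of Balde and Boscain decide asymptotic stability under arbitrary switching from the eigenvalues of the linear combinations $aA+bB$. We ask whether these eigenvalues give at least a sufficient condition in higher dimension.

We prove that they do not. For every $n\ge3$ and \emph{every} pair $(A,B)$, there is a real pair whose linear combinations have the same eigenvalues and whose switched system has trajectories growing at an arbitrarily large exponential rate. The time between switchings can be confined to any prescribed interval.

When $\det(s\,\Id-aA-bB)$ is irreducible over $\C$, the Jordan forms of all the combinations can be preserved too, unless their eigenvectors describe a curve of the least possible degree, $n-1$. Among the pairs of this exceptional type, which for $n=2$ are all the pairs with irreducible determinant, the eigenvalues determine the system up to a change of coordinates.
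\end{quotation}

{\bf AMS:} 93D20, 15A22, 14H70

\section{Introduction}

A switched system consists of several vector fields and of a signal selecting, at each time, the one that drives the state. We deal with two linear vector fields,
\begin{equation}\label{sys}
\dot x(t)=u(t)Ax(t)+(1-u(t))Bx(t),\qquad x\in\R^n,
\end{equation}
where $A,B$ are real $n\times n$ matrices. The measurable switching function $u(.):[0,\infty[\,\to\{0,1\}$ is regarded as a disturbance. We use the following terminology.

\begin{definition}
The system \eqref{sys} is
\begin{itemize}
\item {\bf unbounded} if one of its trajectories tends to infinity;
\item {\bf uniformly stable} if there is $K$ such that $|x(t)|\le K|x(0)|$ along all trajectories;
\item {\bf GUAS} (globally uniformly asymptotically stable) if there are $K,\omega>0$ such that $|x(t)|\le Ke^{-\omega t}|x(0)|$ along all trajectories.
\end{itemize}
\end{definition}

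The planar problem was solved in \cite{Bo} for diagonalizable matrices and in \cite{BB} in the nondiagonalizable case. The two sets of conditions were merged in \cite{BBM}. We only need the following feature of the solution.

\begin{theorem}[Balde, Boscain, Mason]\label{t-planar}
Let $n=2$ and let $A,B$ be Hurwitz. Explicit conditions on $\Tr A$, $\Tr B$, $\det A$, $\det B$ and $\Tr(AB)$ decide whether \eqref{sys} is GUAS, uniformly stable but not GUAS, or unbounded.
\end{theorem}

To know these five numbers is to know the polynomial
\begin{equation}\label{e-p}
p_{A,B}(s,a,b)=\det(s\,\Id-aA-bB),
\end{equation}
that is, the eigenvalues of all the matrices of the \emph{pencil} $aA+bB$. The invariants $\eta,\rho,k$ of \cite{BB} are read from $p_{A,B}$. So are the ratios between $Ax$ and $Bx$ on the set $\mathcal Z$ where these vectors are parallel.

The polynomial \eqref{e-p} makes sense in every dimension, and one may hope that some part of Theorem~\ref{t-planar} extends. Necessary conditions do: if \eqref{sys} is GUAS, all convex combinations of $A$ and $B$ are Hurwitz. There are also natural candidates for sufficient conditions. In the plane, a Hurwitz pair is GUAS if $\mathcal Z=\{0\}$, or if it has the same polynomial as a pair of symmetric matrices. In higher dimension one could ask, in addition, for eigenvalues that are well separated and far from the imaginary axis.

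In this paper we show that all such attempts fail. \emph{If $n\ge3$, every pair has the same polynomial as an unbounded one}, and this remains true under any dwell-time constraint (Theorem~\ref{t-main}). We then prescribe the Jordan forms of the matrices $aA+bB$. If $p_{A,B}$ is irreducible over $\C$ we obtain a dichotomy (Theorem~\ref{t-jordan}): these Jordan forms, together with the degree of the curve described by the eigenvectors, either determine the pair or allow arbitrarily fast growth. For $n=2$ the first alternative always holds, and for $n\ge3$ the second holds generically.

Let us compare this with earlier results. For Metzler pairs, the Hurwitz property of the convex combinations implies GUAS if $n=2$, but not in high dimension \cite{GSM}, nor even for $n=3$ \cite{FMC}. These counterexamples refute one eigenvalue test within a special class of matrices. Here the matrices are unrestricted, and all tests based on \eqref{e-p} are refuted, at every value of the data. A negative result of this kind is known when the datum is the Lie algebra generated by the matrices \cite{AL}, but there a large class of algebras does guarantee stability. The undecidability of uniform stability, proved in \cite{Und} for three matrices of size at least $94$, does not exclude sufficient conditions. Finally, other aspects of the planar theory do extend: see \cite{AM} for pairs generating $\mathfrak{sl}_2(\R)$, and \cite{BM} for the sufficiency of periodic switching functions of the convexified system when $n=3$.

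The source of the instability is a nondiagonalizable case that does not exist in the plane. If all the matrices of a $2\times2$ pencil are nilpotent, then they commute; this is the implication $k=0\Rightarrow\delta>0$ of \cite[Lemma 3]{BB}. For $n=3$ there is a classical noncommuting example (cf.\ \cite{MT}):
\begin{equation}\label{e-ex}
N_1=\begin{pmatrix}0&1&0\\0&0&1\\0&0&0\end{pmatrix},\qquad
N_2=\begin{pmatrix}0&0&0\\1&0&0\\0&-1&0\end{pmatrix}.
\end{equation}
For $A=-\Id+TN_1$ and $B=-\Id+TN_2$ one finds
\[
p_{A,B}=(s+a+b)^3,\qquad
\Tr(e^{t_1A}e^{t_2B})=e^{-t_1-t_2}\Big(3-\tfrac14T^4t_1^2t_2^2\Big),
\]
so that the system is GUAS for small $T$ and unbounded for large $T$. Our main task is to obtain, for an arbitrary pair, a family with the same polynomial that is asymptotic to large multiples of a nilpotent pencil of this kind. There are two difficulties. The polynomial may be singular or have multiple factors, and the matrices must be real, which is a topological constraint when $n\equiv2\pmod 4$.

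The tools come from integrable systems. Over $\C$, the pairs with a given smooth polynomial are parametrized, up to conjugation, by a Jacobian with its theta divisor removed, so they form a noncompact set if $n\geq 3$ (see \cite{Be}, and \cite{Vi} for self-adjoint representations of real curves). The proof of Theorem~\ref{t-jordan} carries this picture over to real pairs and singular irreducible curves. For Theorem~\ref{t-main} we use the factorization method for Lax equations \cite{RS}. We apply it to a companion matrix if $n$ is odd, and to a Hecke modification of a companion matrix (cf.\ \cite{HH}) if $n$ is even.

The paper is organized as follows. Section~\ref{s-normal} contains the definitions and the normal forms, and Section~\ref{s-main} the statements. In Section~\ref{s-nil} we build a nilpotent pencil together with its deformations. In Section~\ref{s-general} we give two instability conditions, and in Section~\ref{s-constr} we construct the unbounded systems.

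\section{Basic Definitions and Normal Forms}\label{s-normal}

Pairs of matrices are real unless otherwise stated. We set $\|(A,B)\|=\max(\|A\|,\|B\|)$, using the Euclidean operator norm.

\begin{definition}
Two pairs $(A,B)$ and $(A',B')$ are {\bf isospectral} if $p_{A,B}=p_{A',B'}$. They are {\bf pointwise similar} if $aA+bB$ and $aA'+bB'$ are similar for every $(a,b)\in\C^2$. They are {\bf conjugate} if $A'=S^{-1}AS$ and $B'=S^{-1}BS$ for some invertible $S$.
\end{definition}

For a vector $\bt=(t_1,\dots,t_{2l})$ of positive numbers, of any even length, set
\[
M_\bt(A,B)=e^{t_1A}e^{t_2B}\cdots e^{t_{2l-1}A}e^{t_{2l}B},\qquad
\lambda_\bt(A,B)=\frac{\log\spr M_\bt(A,B)}{t_1+\dots+t_{2l}},
\]
where $\spr$ is the spectral radius. Thus $\lambda_\bt$ is the exponential growth rate of \eqref{sys} under a periodic switching function whose arcs have lengths $t_{2l},\dots,t_1$. If $\lambda_\bt>0$, the system is unbounded.

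\begin{definition}
A sequence of pairs $(A_k,B_k)$ is {\bf destabilizing} if, whenever $0<\tau_1<\tau_2$, there are vectors $\bt_k$ with all entries in $[\tau_1,\tau_2]$ such that $\lambda_{\bt_k}(A_k,B_k)\to+\infty$.
\end{definition}

The \emph{spectral curve} of a pair is $C=\{p_{A,B}=0\}\subset\C P^2$. Assume that $n\ge2$ and that $p_{A,B}$ is irreducible over $\C$. At a smooth point of $C$ the kernel of $s\,\Id-aA-bB$ is a line, since otherwise the adjugate matrix, and with it the gradient of $p_{A,B}$, would vanish. Distinct points give distinct lines, since a common eigenvector of $A$ and $B$ would produce a linear factor of $p_{A,B}$.

\begin{definition}\label{d-gamma}
Under these assumptions, the {\bf eigenvector curve} $\Gamma_{A,B}$ is the closure in $\C P^{n-1}$ of the set of these lines.
\end{definition}

We now turn to the normal forms. Fix $n\ge3$ and define three integers by
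\[
(m,r,c)=\begin{cases}\big(0,\frac{n-3}2,1\big)&\text{if $n$ is odd},\\[1mm]
\big(\frac n2,\frac{n-4}2,2\big)&\text{if $n$ is even}.\end{cases}
\]
In both cases $r\ge0$ and $n=2r+2+c$.

\begin{definition}
A {\bf datum} is a triple $(f_1,f_2,Q)$, where $f_1,f_2\in\R[s]$ are monic of degrees $n-m$ and $m$, and $Q\in\R[s,z]$ has total degree at most $n-1$. Its polynomial is
\[
P(s,z)=f_1(s)f_2(s)+zQ(s,z).
\]
The {\bf nilpotent datum} is $(s^{n-m},s^m,0)$.
\end{definition}

The data form a finite-dimensional affine space. The polynomial $p_{A,B}(s,1,z)$ comes from a datum as soon as the characteristic polynomial of $A$ has a real factor of degree $m$.

Given a datum, let $\M=\R[s,z,z^{-1}]/(P)$. Since $P$ is monic of degree $n$ in $s$, the monomials $s^iz^j$ with $0\le i<n$ and $j\in\mathbb Z$ form a basis of $\M$ over $\R$. We call $i+j$ the degree of such a monomial, and we write $\M_{\le d}$ for the span of those of degree at most $d$. Set
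\[
(e_i,d_i)=\begin{cases}(s^i,\ r+1-i)&\text{if }0\le i<n-m,\\
(z^{-1}s^{\,i-n+m}f_1,\ r+2-i)&\text{if }n-m\le i<n,\end{cases}
\qquad D=\diag(z^{d_0},\dots,z^{d_{n-1}}).
\]
The $e_i$ form a basis of $\M$ over $\R[z,z^{-1}]$, and we use it to identify $\M$ with $\R[z,z^{-1}]^n$. The \emph{normal form} of the datum is the matrix $\Phi(z)$ of multiplication by $s$ in this basis.

\begin{lemma}\label{l-nf}
For every datum the following hold.
\begin{itemize}
\item[{\bf i)}] $\det(s\,\Id-\Phi(z))=P(s,z)$ and $\det D=1$.
\item[{\bf ii)}] $\Phi$ is a polynomial in $z$ and in the coefficients of the datum.
\item[{\bf iii)}] $\M_{\le r+1}=D\,\R[z^{-1}]^n$, and $z^{-1}D^{-1}\Phi D$ is a polynomial in $z^{-1}$.
\end{itemize}
\end{lemma}

\begin{proof}
{\bf i)} The matrix $\Phi$ is similar to the companion matrix of $P$, and $\sum d_i=n(r+1)-\frac{n(n-1)}2+m=0$.

{\bf ii)} If $n$ is odd, $\Phi$ is the companion matrix. If $n=2m$, then $se_i=e_{i+1}$ for $i\ne m-1,n-1$, while
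\[
se_{m-1}=ze_m+(s^m-f_1),\qquad se_{n-1}=z^{-1}(s^m-f_2)f_1-Q .
\]
The polynomials $s^m-f_1$ and $s^m-f_2$ have degree less than $m$. Division by the monic polynomial $f_1$ expresses $Q$ as a combination of the $e_i$ with polynomial coefficients.

{\bf iii)} The monomials $s^iz^{r+1-i}$, $0\le i<n$, form a basis of $\M_{\le r+1}$ over $\R[z^{-1}]$. The elements $z^{d_i}e_i$ are obtained from them by a unitriangular matrix with entries in $\R[z^{-1}]$, so they form another basis. In this basis, $z^{-1}D^{-1}\Phi D$ is the matrix of multiplication by $s/z$. This multiplication preserves $\M_{\le r+1}$ because $P$ has total degree $n$.
\end{proof}

\section{Main Results}\label{s-main}

The first theorem makes no assumption on the pair.

\begin{theorem}\label{t-main}
Let $n\ge3$ and let $A,B$ be real $n\times n$ matrices. There is a sequence of real pairs $(A_k,B_k)$, all isospectral to $(A,B)$, with the following properties.
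\begin{description}
\item[A.] The sequence is destabilizing.
\item[B.] For every $k$ there is $\bt$ such that $\lambda_\bt(A_k,B_k)\ge\gamma_n\|(A_k,B_k)\|$, where $\gamma_n>0$ depends only on $n$.
\end{description}
\end{theorem}

Every pair satisfies $\lambda_\bt(A,B)\le\|(A,B)\|$. Hence, by {\bf B}, the knowledge of $p_{A,B}$ improves this trivial estimate at most by a constant factor as the norm tends to infinity.

The second theorem concerns Jordan forms.

\begin{theorem}\label{t-jordan}
Let $n\ge2$ and let $(A,B)$ be a real pair such that $p_{A,B}$ is irreducible over $\C$. Let $g$ be the geometric genus of the spectral curve. Then $\deg\Gamma_{A,B}\ge n-1+g$, and we have the following cases.
\begin{description}
\item[A.] If $\deg\Gamma_{A,B}=n-1$, then every real pair isospectral to $(A,B)$ whose eigenvector curve has degree $n-1$ is conjugate to $(A,B)$. In particular it has the same stability properties.
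\item[B.] If $\deg\Gamma_{A,B}\ge n$, then there is a destabilizing sequence of real pairs that are pointwise similar to $(A,B)$ and whose eigenvector curves have degree $\deg\Gamma_{A,B}$.
\end{description}
\end{theorem}

A generic pair has a smooth spectral curve, of genus $(n-1)(n-2)/2$. For $n\ge3$ it therefore falls in case {\bf B}. The two theorems have the following consequence.

\begin{corollary}\label{c-main}
Let $n\ge3$ and $\tau>0$. Consider a condition on real $n\times n$ pairs such that
\begin{itemize}
\item it depends only on $p_{A,B}$ and is satisfied by some pair, or
\item it depends only on the Jordan forms of the matrices $aA+bB$ and is satisfied by some pair whose polynomial defines a smooth curve of degree $n$.
\end{itemize}
Then the condition is satisfied by a pair for which \eqref{sys} is unbounded, under a periodic switching function whose arcs all last more than $\tau$.
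\end{corollary}

\begin{remark}
If $n=2$ and $p_{A,B}$ is irreducible, then $\Gamma_{A,B}=\C P^1$ and case {\bf A} of Theorem~\ref{t-jordan} holds. This covers the regular cases of \cite{BB}. Case {\bf A} also holds for two companion matrices with coprime characteristic polynomials, since the eigenvectors are $(1,s,\dots,s^{n-1})$. This is the setting of the classical frequency criteria for Lur'e systems.
\end{remark}

\begin{remark}
If $(A,B)$ is GUAS, all convex combinations of $A_k$ and $B_k$ are Hurwitz. The instability is then dynamic, in the terminology of \cite{BB}. Corollary~\ref{c-main} says nothing about conditions that involve further invariants, such as the eigenvalues of $[A,B]$, or that assume a structure such as symmetry or positivity.
\end{remark}

\section{A nilpotent pencil and its deformations}\label{s-nil}

In this section we prove the following statement.

\begin{proposition}\label{p-family}
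Let $n\ge3$. To every datum in a neighborhood of the nilpotent one we can associate continuously a real pair $(\hat A,\hat B)$ such that
\[
\det(s\,\Id-\hat A-z\hat B)=P(s,z).
\]
Moreover, the pair $(N_1,N_2)$ associated with the nilpotent datum satisfies $\ker N_1\cap\ker N_2=\{0\}$.
\end{proposition}

Let $\W$ be the Banach algebra of series $\sum_{j\in\mathbb Z}X_jz^j$ with $X_j\in\R^{n\times n}$ and $\sum\|X_j\|<\infty$. Let $\W_+$ and $\W_-$ be the subalgebras of series supported on $j\ge0$ and on $j\le0$. A \emph{canonical factorization} of $G\in\W$ is an identity $G=G_+G_-$ with $G_\pm$ invertible in $\W_\pm$. We use two classical facts.
\begin{description}
\item[(F1)] (Birkhoff; see \cite{HM} for a proof over any field.) Every $G\in GL_n(\R[z,z^{-1}])$ can be written as $G_+\diag(z^{\kappa_1},\dots,z^{\kappa_n})G_-$, with $G_\pm\in GL_n(\R[z^{\pm1}])$ and $\kappa_i\in\mathbb Z$. Here $\R[z^{+1}]=\R[z]$. If $\det G=1$, then $\sum\kappa_i=0$.
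\item[(F2)] A canonical factorization of $G$ extends to a continuous family of canonical factorizations of the elements of $\W$ close to $G$.
\end{description}
For {\bf (F2)} one reduces to $G_\pm=\Id$, and applies the inverse function theorem to the map $(X_+,X_-)\mapsto(\Id+X_+)(\Id+X_-)$ from $\W_+\times z^{-1}\W_-$ to $\W$.

A canonical factorization turns a normal form into a pencil.

\begin{lemma}\label{l-dress}
Let $\Phi$ be the normal form of a datum. Let $H\in\W$ commute with $\Phi$, and let $HD=G_+G_-$ be a canonical factorization. Then $G_+^{-1}\Phi G_+=\hat A+z\hat B$ for some constant real matrices $\hat A,\hat B$.
\end{lemma}

\begin{proof}
The element $H$ is invertible and $G_+=HDG_-^{-1}$. Hence
\[
G_+^{-1}\Phi G_+=G_-(D^{-1}\Phi D)G_-^{-1}.
\]
By Lemma~\ref{l-nf}, the left-hand side belongs to $\W_+$ and the right-hand side to $z\W_-$.
\end{proof}

We shall take $H=\Id+\eps\,\theta(\Phi,z)$, which is the matrix of multiplication by $1+\eps\theta$, where
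\begin{equation}\label{e-theta}
\theta(s,z)=\sum_{\substack{i,j\ge0\\ i+j\le2r}}\frac{s^{\,n-1-i}\,z^{-c-j}}{(i+1)(j+1)}.
\end{equation}
Notice that $s$ divides $\theta$, because $n-1-2r=c+1>0$.

\begin{lemma}\label{l-canon}
For the nilpotent datum and all sufficiently small $\eps>0$, the matrix $HD$ has a canonical factorization with $G_+\in GL_n(\R[z])$ and $G_-\in GL_n(\R[z^{-1}])$.
\end{lemma}

\begin{proof}
Here $s^n=0$ in $\M$. Let $\M_+=\R[z]^n\subset\M$. This space is spanned by the monomials $s^iz^j$ with $j\ge0$ and, if $n$ is even, by the monomials $s^iz^{-1}$ with $i\ge m$. The latter have degree at least $m-1=r+1$. Therefore:
\begin{itemize}
\item every monomial $s^iz^j$ of $\M_+$ has $j\ge1-c$;
\item $\M_+\cap\M_{\le r}$ is the space $\Pi$ of polynomials in $s,z$ of total degree at most $r$.
\end{itemize}
Let $\ell:\M\to\R$ give the coefficient of $s^{n-1}z^{-c}$, a monomial of degree $2r+1$. For $y\in\Pi$ we have
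\begin{equation}\label{e-ell}
\ell(y\M_+)=0,\qquad \ell(y\M_{\le r})=0,\qquad
\ell(\theta y^2)=\int_0^1\!\!\int_0^1y(s,z)^2\,ds\,dz .
\end{equation}
The first identity follows by looking at the exponent of $z$, the second by looking at the degree, and the third from \eqref{e-theta}.

\medskip\noindent
{\bf Claim.} If $\eps>0$ is small, no nonzero $y\in\M_{\le r}$ satisfies $(1+\eps\theta)y\in\M_+$.

\medskip\noindent
{\bf Proof of the Claim.} Suppose that such elements $y_\eps$ exist for a sequence $\eps\to0$. Since $\theta^n=0$, we have $y_\eps\in\sum_{q<n}\theta^q\M_+$, so the exponents of $z$ in $y_\eps$ are bounded below independently of $\eps$. They are also at most $r$. Hence the $y_\eps$ lie in a fixed finite-dimensional space. After normalizing and extracting a subsequence, $y_\eps\to y\ne0$.

The spaces $\M_+$ and $\M_{\le r}$ are defined by the vanishing of coefficients, so $y\in\M_+\cap\M_{\le r}=\Pi$. Moreover,
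\[
\eps\theta y_\eps=(1+\eps\theta)y_\eps-y_\eps\in\M_++\M_{\le r}.
\]
By \eqref{e-ell} we get $\ell(y\theta y_\eps)=0$, and in the limit $\ell(\theta y^2)=0$. The third identity in \eqref{e-ell} now gives $y=0$, a contradiction. The Claim is proved.

\medskip
Since $H$ is unipotent, $\det(HD)=1$. Apply {\bf (F1)} to $HD$, and suppose that some $\kappa_i\ge1$. Let $v$ be the corresponding coordinate vector and let $y=z^{-\kappa_i}DG_-^{-1}v$. Then $y\in\M_{\le r}$ by Lemma~\ref{l-nf}~{\bf iii)}, and $Hy=G_+v\in\M_+$. This contradicts the Claim. Thus all the $\kappa_i$ are nonpositive, and since their sum is zero they vanish.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p-family}]
Fix $\eps$ as in Lemma~\ref{l-canon}. By Lemma~\ref{l-nf}~{\bf ii)}, both $\Phi$ and $HD$ depend continuously on the datum as elements of $\W$. By {\bf (F2)} and Lemma~\ref{l-dress} we obtain a continuous family of pencils $\hat A+z\hat B=G_+^{-1}\Phi G_+$ near the nilpotent datum. Their characteristic polynomial is $P$, by Lemma~\ref{l-nf}~{\bf i)}.

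Consider now the nilpotent datum, and suppose that $N_1x=N_2x=0$ with $x\in\R^n\setminus\{0\}$. Then $y=G_+x$ is a nonzero element of $\M_+$ with $sy=0$. Its monomials have the form $s^{n-1}z^j$ with $j\ge1-c$, so they have degree at least $n-c=2r+2$. On the other hand $\theta y=0$, because $s$ divides $\theta$. Hence
\[
y=H^{-1}y=DG_-^{-1}x\in\M_{\le r+1}.
\]
This gives $2r+2\le r+1$, which is false since $r\ge0$.
\end{proof}

\begin{remark}
For $n=3$ we have $\theta=s^2/z$, and the construction gives the pair \eqref{e-ex}, up to conjugation and scalar factors. The planar case would correspond to $r=-1$, for which the last inequality is no contradiction.
\end{remark}

\section{General Instability Conditions}\label{s-general}

A \emph{word} is a product $w(A,B)=A^{q_1}B^{q_2}\cdots A^{q_{2l-1}}B^{q_{2l}}$ with $q_i\ge0$ and length $|w|=\sum q_i\ge1$. The function $\bt\mapsto\Tr M_\bt$ is entire, and
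\begin{equation}\label{e-der}
\Tr w(A,B)=\partial_{t_1}^{q_1}\cdots\partial_{t_{2l}}^{q_{2l}}\Tr M_\bt(A,B)\big|_{\bt=0}.
\end{equation}
We shall use twice the following standard fact.
\begin{description}
\item[(F3)] If all the words in a real or complex pair have zero trace, then the pair is conjugate, over the same field, to a strictly upper triangular one.
\end{description}
Indeed, every linear combination $X$ of words then satisfies $\Tr X^q=0$ for all $q\ge1$. So $X$ is nilpotent, and Engel's theorem applies.

The first condition says that, when the eigenvalues are fixed, a large trace produces instability on any time scale.

\begin{proposition}\label{p-trace}
Let the pairs $(A_k,B_k)$ be isospectral to each other. If $|\Tr w(A_k,B_k)|\to\infty$ for some word $w$, then the sequence is destabilizing.
\end{proposition}

\begin{proof}
Let $h_k(\bt)=\Tr M_\bt(A_k,B_k)$, with $l$ as in \eqref{e-der}. By the Cayley--Hamilton theorem, $h_k$ solves in each variable a linear differential equation of order $n$, whose constant coefficients do not depend on $k$. Hence the $h_k$ belong to a fixed finite-dimensional space of entire functions.

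On this space the maximum of the modulus over $[\tau_1,\tau_2]^{2l}$ is a norm, and the derivative in \eqref{e-der} is a continuous linear functional. So there are $\bt_k\in[\tau_1,\tau_2]^{2l}$ with $|h_k(\bt_k)|\to\infty$. For large $k$,
\[
\lambda_{\bt_k}(A_k,B_k)\ge\frac1{2l\tau_2}\log\frac{|h_k(\bt_k)|}{n}\longrightarrow+\infty .\qedhere
\]
\end{proof}

\begin{proposition}\label{p-nil}
Let $A,B$ be real nilpotent matrices with $\ker A\cap\ker B=\{0\}$. Then $\Tr w(A,B)\ne0$ for some word $w$, and $\lambda_\bt(A,B)>0$ for some $\bt$.
\end{proposition}

\begin{proof}
The first statement follows from {\bf (F3)}. By nilpotency $\Tr M_\bt(A,B)$ is a polynomial in $\bt$, and by \eqref{e-der} it is nonconstant for a suitable $l$. Its modulus therefore exceeds $n$ at some $\bt$ with positive entries, and there $\spr M_\bt(A,B)>1$.
\end{proof}

\section{Construction of the unbounded systems}\label{s-constr}

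\subsection{The isospectral case}

Here we prove Theorem~\ref{t-main}. Set
\[
R_\varphi(A,B)=(\cos\varphi\,A+\sin\varphi\,B,\ -\sin\varphi\,A+\cos\varphi\,B).
\]
If two pairs are isospectral, so are their images under $R_\varphi$.

\begin{lemma}\label{l-factor}
For some $\varphi$, the characteristic polynomial of $\cos\varphi\,A+\sin\varphi\,B$ has a real factor of degree $m$.
\end{lemma}

\begin{proof}
A real polynomial has a real factor of every even degree not exceeding its own. This settles the case in which $m$ is even. If $m$ is odd, then $n\equiv2\pmod4$. For such $n$, any three real $n\times n$ matrices have a nontrivial real linear combination that is singular, by the theorem of Adams, Lax and Phillips \cite{ALP}. Applying this to $\Id,A,B$, we find $\varphi$ such that $\cos\varphi\,A+\sin\varphi\,B$ has a real eigenvalue. We multiply the corresponding linear factor by a real factor of degree $m-1$ of the quotient.
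\end{proof}

Fix such a $\varphi$. Then $P(s,z)=p_{R_\varphi(A,B)}(s,1,z)$ comes from a datum $(f_1,f_2,Q)$. For $k\ge1$ consider the datum
\[
\big(k^{m-n}f_1(ks),\ k^{-m}f_2(ks),\ k^{-n}Q(ks,z)\big),
\]
whose polynomial is $k^{-n}P(ks,z)$. It tends to the nilpotent datum as $k\to\infty$, since $Q$ has degree less than $n$. For large $k$, let $(\hat A_k,\hat B_k)$ be the pair given by Proposition~\ref{p-family}. Then $\det(s\,\Id-k\hat A_k-zk\hat B_k)=P(s,z)$, so that
\[
(A_k,B_k):=R_{-\varphi}(k\hat A_k,k\hat B_k)
\]
is isospectral to $(A,B)$. By continuity,
\begin{equation}\label{e-lim}
\tfrac1k(A_k,B_k)\longrightarrow R_{-\varphi}(N_1,N_2).
\end{equation}

Let $\mathcal K=\{R_\psi(N_1,N_2):\psi\in\R\}$. This compact set depends only on $n$. All linear combinations of $N_1$ and $N_2$ are nilpotent, and $\ker N_1\cap\ker N_2=\{0\}$. Hence Proposition~\ref{p-nil} applies to every pair in $\mathcal K$.

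In particular, by \eqref{e-lim} there is a word $w$ such that $k^{-|w|}\Tr w(A_k,B_k)$ has a nonzero limit. Statement {\bf A} follows from Proposition~\ref{p-trace}.

Next, each $\lambda_\bt$ is a continuous function of the pair, and at each point of $\mathcal K$ some $\lambda_\bt$ is positive. By compactness there are $\gamma_n>0$ and a neighborhood of $\mathcal K$ in which every pair $X$ satisfies $\lambda_\bt(X)\ge\gamma_n\|X\|$ for some $\bt$. Since $\lambda_{\bt/k}(kX)=k\lambda_\bt(X)$, statement {\bf B} follows from \eqref{e-lim}, after discarding finitely many terms. Theorem~\ref{t-main} is proved.\qed

\subsection{The pointwise similar case}

Here we prove Theorem~\ref{t-jordan}. Write $p=p_{A,B}$. The spectral curve $C$ is integral and defined over $\R$. Since $p(1,0,0)=1$, the projection $\pi:C\to\C P^1$, $(s:a:b)\mapsto(a:b)$, is finite of degree $n$. To a complex pair with polynomial $p$ we attach the sheaf $\F$ on $C$ defined by the following exact sequence on $\C P^2$:
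\begin{equation}\label{e-coker}
0\to\OO(-2)^n\xrightarrow{\ (s\,\Id-aA-bB)^\top\ }\OO(-1)^n\to\F\to0 .
\end{equation}
We use two known results.
\begin{description}
\item[(F4)] (\cite[Proposition 3.6]{BNR}, applied to $\C P^1$.) This construction is a bijection between the conjugacy classes of complex pairs with polynomial $p$ and the isomorphism classes of torsion-free sheaves of rank one on $C$ with $H^0=H^1=0$. For such a sheaf, $\pi_*\F\cong\OO(-1)^n$, and the pair is recovered by writing multiplication by $s$ as $(aA+bB)^\top$.
\item[(F5)] (\cite{AK}.) The isomorphism classes of torsion-free sheaves of rank one on $C$ with Euler characteristic $\chi=0$ are the points of a projective scheme $\bar J$. Every flat family of such sheaves defines a morphism from its base to $\bar J$.
\end{description}
If the sheaf in {\bf (F4)} is defined over $\R$, a real basis of $H^0(\F(1))$ gives a real pair.

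\subsubsection{The degree of the eigenvector curve}

Let $\F$ be the sheaf of the given pair and let $\nu:\tilde C\to C$ be the normalization. Let $\LL$ be the line bundle $\nu^*\F/\text{torsion}$. The natural map $\F\to\nu_*\LL$ is injective, and its cokernel has finite length $e\ge0$. Thus $\chi(\LL)=e$, and $\deg\LL=g-1+e$ by the Riemann--Roch theorem.

By \eqref{e-coker} there is a surjection $\OO_{\tilde C}^n\to\LL(1)$, which defines a morphism $\tilde C\to\C P^{n-1}$. At a smooth point of $C$, the fiber of $\F(1)$ is dual to $\ker(s\,\Id-aA-bB)$. Hence this morphism is the parametrization of $\Gamma_{A,B}$ described before Definition~\ref{d-gamma}, and it is birational onto its image. It follows that
\begin{equation}\label{e-deg}
\deg\Gamma_{A,B}=\deg\LL+n=n-1+g+e .
\end{equation}
This proves the inequality in Theorem~\ref{t-jordan}.

If $\deg\Gamma_{A,B}=n-1$, then $g=e=0$. So $\tilde C\cong\C P^1$ and $\F\cong\nu_*\OO_{\C P^1}(-1)$, a sheaf that depends only on $p$. By {\bf (F4)}, two such pairs are conjugate over $\C$, and being real they are conjugate over $\R$. Case {\bf A} is proved.

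\subsubsection{The case $\deg\Gamma_{A,B}\ge n$}

In this case $\deg\LL\ge0$, by \eqref{e-deg}. Let $C^\circ$ be the smooth locus of $C$, and let $Y$ be the variety of effective divisors of degree $2n$ on $C^\circ$. It is smooth, irreducible and defined over $\R$. Its real points are the divisors invariant under complex conjugation. For $E\in Y$ set
\[
\F_E=\F(2)\otimes\OO_C(-E),\qquad \Theta=\{E\in Y:\ H^0(\F_E)\ne0\}.
\]
The sheaf $\F_E$ is the twist of $\F$ by a line bundle of degree zero, so $\chi(\F_E)=0$.

\begin{lemma}\label{l-theta}
$\Theta$ is a proper Zariski closed subset of $Y$, and it contains a real point.
\end{lemma}

\begin{proof}
The set $\Theta$ is closed by semicontinuity. Since $\pi_*\F(2)\cong\OO(1)^n$, the space $H^0(\F(2))$ has dimension $2n$. A nonzero section has finitely many zeros in $C^\circ$. So we can choose $2n$ distinct points of $C^\circ$ one after the other, each imposing a new condition on the sections. Their sum is not in $\Theta$.

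By \eqref{e-coker}, the sections of $\F(2)$ generate $\LL(2)$. Those vanishing at a given point of $\tilde C$ thus form a proper subspace. Choose a nonzero real section $\sigma$ of $\F(2)$ whose image in $\LL(2)$ vanishes at none of the finitely many points over the singularities of $C$. The zero divisor of this image is real, is supported in $C^\circ$, and has degree $\deg\LL+2n\ge2n$. It is a sum of real points and of conjugate pairs, so it contains a real divisor $E$ of the even degree $2n$. Then $\sigma\in H^0(\F_E)$.
\end{proof}

Let $E_\infty$ be a real point of $\Theta$. Since $Y$ is smooth and irreducible, every neighborhood of $E_\infty$ in $Y(\R)$ is Zariski dense in $Y$. Hence there are real divisors $E_k\notin\Theta$ with $E_k\to E_\infty$. By {\bf (F4)}, the sheaves $\F_{E_k}$ define real pairs $(A_k,B_k)$ with polynomial $p$. Their eigenvector curves have degree $\deg\Gamma_{A,B}$, by \eqref{e-deg}.

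A line bundle on $C$ is trivial in a neighborhood of any finite set, and in particular near a fiber of $\pi$. Therefore $\pi_*\F$ and $\pi_*\F_{E_k}$ are isomorphic near each point $(a:b)$, compatibly with multiplication by $s$. Taking fibers at $(a:b)$, we see that $(A_k,B_k)$ is pointwise similar to $(A,B)$.

\begin{lemma}\label{l-escape}
For some word $w$, the sequence $\Tr w(A_k,B_k)$ is unbounded.
\end{lemma}

\begin{proof}
Suppose that each of these sequences is bounded. Let $\mu_k$ be the infimum of the norms of the complex pairs conjugate to $(A_k,B_k)$. Let $X_k$ be one of these pairs with $\|X_k\|\le\mu_k+1$.

We first show that $\mu_k$ is bounded. Otherwise, along a subsequence, $\mu_k\to\infty$ and $X_k/\mu_k$ converges to a pair all of whose words have zero trace. By {\bf (F3)}, followed by a diagonal change of coordinates, this limit is conjugate to a pair of norm less than $1/2$. For large $k$ the same change of coordinates takes $X_k$ to a pair of norm less than $\mu_k$, which is impossible.

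So a subsequence of $X_k$ converges to a complex pair with polynomial $p$. Its sheaf $\F_\infty$ satisfies $H^0(\F_\infty)=0$. The sheaves $\F_E$ form a flat family over $Y$. The sheaves \eqref{e-coker} form a flat family over the variety of pairs with polynomial $p$, since the first map in \eqref{e-coker} is injective for each pair. By {\bf (F5)}, along our subsequence the class of $\F_{E_k}$ converges in $\bar J(\C)$ both to the class of $\F_{E_\infty}$ and to that of $\F_\infty$. Since $\bar J(\C)$ is Hausdorff, these two sheaves are isomorphic. This contradicts $E_\infty\in\Theta$.
\end{proof}

By Lemma~\ref{l-escape} and Proposition~\ref{p-trace}, a subsequence of $(A_k,B_k)$ is destabilizing. This proves case {\bf B} and concludes the proof of Theorem~\ref{t-jordan}.\qed

\end{document}
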